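\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Rigidity of Diffusion Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The measure-based Gaussian correlation kernel turns a probability measure into a diffusion process, whose diffusion distances serve as a representation of the data. The kernel blurs the measure and the representation discards the original coordinates, so it is not clear how much of the data survives.

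We prove that only position, orientation and scale are lost. For arbitrary probability measures in arbitrary dimensions, a map that preserves the stationary distribution and the diffusion distances at one time is a similarity that carries one measure to the other. The diffusion time is determined as well, unless the measure is a single Gaussian. For Gaussian mixtures, the closed-form diffusion distance of Salhov, Bermanis, Wolf and Averbuch is rigid even on an arbitrarily small part of the domain. The same method shows that two copies of a latent vector with independent Gaussian noises, observed through unknown injective maps, identify these maps, the latent law and its dimension. No smoothness, independence of coordinates, moment or small-noise assumption is needed.

We also invert the diffusion on the support of the measure. For bounded data, its transition kernel is a bi-Lipschitz function of the Gram matrix, with constants that depend neither on the dimension nor on the number of data points.
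\end{abstract}

\begin{keyword}
Diffusion Maps \sep diffusion distance \sep measure-based kernel \sep rigidity \sep identifiability \sep nonlinear independent component analysis
\end{keyword}
\end{frontmatter}

\section{Introduction}

Kernel methods replace the coordinates of a dataset by affinities between its points, and then build new coordinates from these affinities. In the diffusion maps (DM) method~\cite{CL}, the affinities define a Markov process, and Euclidean distances in the new coordinates equal the diffusion distances of this process. Such a representation is faithful if different datasets have different diffusion geometries. For the ordinary Gaussian kernel, every affinity is a known function of one distance, which can be read off from it. On a manifold, the heat diffusion determines the Riemannian structure~\cite{ABE}, and there are corresponding results for graph Laplace operators at a fixed bandwidth~\cite{Pal}.

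The measure-based Gaussian correlation (MGC) kernel~\cite{BWA} dispenses with the manifold. It models the data by a probability measure $q$, and two points have a high affinity when there is much mass close to both. Salhov, Bermanis, Wolf and Averbuch~\cite{SBWA} computed the one-step diffusion distance of this kernel when $q$ is a Gaussian mixture model (GMM). For components with a common covariance, they also found an explicit representation $f_q$ that preserves this distance at a cost that is independent of the size of the dataset. They asked for an extension to diffusion times $t>1$.

It has not been known what such a representation retains of $q$. An MGC affinity depends on the entire measure, so no distance can be read off from it. With the original coordinates at hand, $q$ could be recovered from the stationary distribution by deconvolution. However, these coordinates are exactly what the representation discards. Two unrelated measures might therefore have the same diffusion geometry after a nonlinear relabeling of the points.

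The same question arises in nonlinear independent component analysis. The MGC kernel is the joint density of two noisy copies of a latent vector with law $q$, and a relabeling is an unknown nonlinear sensor. A single copy cannot identify the sensor~\cite{HP}. Singer and Coifman~\cite{SC} and Peterfreund et al.~\cite{LOCA} recover latent coordinates from bursts of many copies, for smooth sensors and in the limit of small noise. Other identifiability results assume three conditionally independent measurements~\cite{HS}, an observed auxiliary variable~\cite{KKMH}, independent latent coordinates~\cite{Gresele}, a uniform latent law~\cite{Zimmermann}, or a mixture prior with a piecewise affine sensor~\cite{Kivva}. In a related direction, generic spherical Gaussian mixtures are determined by the law of the Euclidean distance between two samples~\cite{BKW}.

In this paper, we classify the MGC diffusion geometries of all probability measures, at all scales and all integer times (Theorem~\ref{thm:class}). At equal times, two geometries agree only if the measures are similar. At different times, they agree only for Gaussians. For the distance preserved by $f_q$, we prove a local form of this rigidity (Theorem~\ref{thm:gmm}). We then show that two noisy copies identify an arbitrary latent law and arbitrary injective sensors, at any noise level (Theorem~\ref{thm:views}). To our knowledge, none of the earlier identifiability results covers this case. Finally, we invert the diffusion on the support of the measure, with error bounds that are free of the dimension and of the data size (Theorem~\ref{thm:lip}).

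The rigidity results rest on one observation. A map between two MGC diffusions pulls each Gaussian of one back to a function that extends to an entire function of order two. The exponent of this function is the squared norm of the map, and this leaves room only for affine maps.

Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:affine} states the main technical theorem, and Section~\ref{sec:class} derives the classification. Sections~\ref{sec:views} and~\ref{sec:inverse} treat identification from two views and stable inversion. Section~\ref{sec:examples} gives examples that delimit the results. Two longer proofs are given in the appendices.

\section{Problem formulation and mathematical preliminaries}
\label{sec:prelim}

\subsection{Measure-based diffusion geometries}

Let $g_m(\cdot\,;\theta,\Sigma)$ be the Gaussian density on $\R^m$ with mean $\theta$ and covariance $\Sigma$. For a Borel probability measure $q$ on $\R^m$ and $\ve>0$, the MGC kernel is
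\begin{equation}
k_\ve(x,y)\triangleq\int g_m(r;x,\tfrac{\ve}{2}I)\,g_m(r;y,\tfrac{\ve}{2}I)\,dq(r).
\end{equation}
Its stationary distribution is $\nu_\ve(x)\triangleq\int k_\ve(x,y)\,dy$, which we regard both as a density and as a measure. Its transition density is $p_\ve(x,y)\triangleq k_\ve(x,y)/\nu_\ve(x)$. Let $X_0,X_1,\dots$ be the stationary Markov chain with these transitions. It is reversible, and
\begin{equation}\label{eq:pair}
(X_0,X_1)\ \sim\ \big(R+\sqrt{\ve/2}\,Z_0,\ R+\sqrt{\ve/2}\,Z_1\big),
\end{equation}
where $R$ has law $q$, $Z_0$ and $Z_1$ are standard Gaussian vectors, the three are independent, and $\sim$ denotes equality in law.

For an integer $t\ge1$, the diffusion distance that the DM embedding preserves is
\begin{equation}\label{eq:d}
d^{(t)}_\ve(x,z)^2\triangleq\int\big(p_\ve^{(t)}(x,y)-p_\ve^{(t)}(z,y)\big)^2\frac{dy}{\nu_\ve(y)},
\end{equation}
where $p_\ve^{(t)}$ is the $t$-step transition density. The representation $f_q$ of~\cite{SBWA} preserves the unweighted one-step distance
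\begin{equation}\label{eq:delta}
\delta_\ve(x,z)\triangleq\norm{p_\ve(x,\cdot)-p_\ve(z,\cdot)}_{L^2(\R^m)}.
\end{equation}

We call $q$ \emph{nondegenerate} if it is not carried by a hyperplane. In general, $d_\ve^{(t)}$ and the ratio $k_\ve(x,y)/(\nu_\ve(x)\nu_\ve(y))$ depend only on the projections of the points onto the affine hull of the support of $q$. They equal the same quantities computed inside this hull. Hence, it suffices to classify nondegenerate measures.

Throughout, primes mark the objects associated with a second measure $q'$ on $\R^{m'}$ and a second scale $\ve'$, and $S_\#$ denotes the image of a measure under $S$. A \emph{relabeling} is an injective Borel map $S$ into $\R^{m'}$, defined on a Borel subset of $\R^m$ of full measure, such that $S_\#\nu_\ve=\nu'_{\ve'}$. We identify maps that agree almost everywhere. By the Lusin--Souslin theorem~\cite[Theorem~15.1]{Kechris}, injective Borel maps send Borel sets to Borel sets. Thus, $S^{-1}$ is also a relabeling, and
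\begin{equation}\label{eq:V}
Vu\triangleq u\circ S
\end{equation}
is a unitary operator from $L^2(\nu'_{\ve'})$ onto $L^2(\nu_\ve)$.

An \emph{isomorphism} from the geometry $(q,\ve,t)$ to $(q',\ve',t')$ is a relabeling such that
\begin{equation}\label{eq:iso}
d'^{(t')}_{\ve'}(Sx,Sz)=d^{(t)}_\ve(x,z)
\end{equation}
for all $x,z$ in its domain. We say that $S$ is a \emph{similarity from $(q,\ve)$ to $(q',\ve')$} if $m=m'$, $S$ is affine, $S$ multiplies Euclidean distances by $\sqrt{\ve'/\ve}$, and $S_\#q=q'$. By Eq.~\eqref{eq:pair}, such a map is an isomorphism whenever $t=t'$. Our aim is to find all the other isomorphisms.

\subsection{Factorization of the diffusion operator}

By rescaling both spaces, we may and do assume $\ve=\ve'=2$ in all proofs. We then omit the subscript $\ve$ and write $g$ for the standard Gaussian density. Define
\begin{equation}
h_x(r)\triangleq\frac{g(x-r)}{\nu(x)},\qquad Kf(x)\triangleq\inp{f}{h_x}_{L^2(q)}=\E[f(R)\mid X_0=x].
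\end{equation}
The operator $K:L^2(q)\to L^2(\nu)$ is a contraction. The transition operator of the chain is $P=KK^*$, so $0\le P\le I$. We also put $A\triangleq K^*K$, and define the bounded operator $T:L^2(q)\to L^2(\R^m)$ by $Tf\triangleq(fq)*g=\nu\,Kf$.

\begin{lemma}\label{lem:basic}
The operators $K$, $A$ and $T$ are injective, and $Pu=u$ only for constant $u$. If $q$ is nondegenerate, then $x\mapsto h_x$ is a real-analytic injective immersion of $\R^m$ into $L^2(q)$.
\end{lemma}

\begin{proof}
If $(fq)*g=0$, then $f=0$ by taking Fourier transforms. If $Pu=u$, then $\E(u(X_1)-u(X_0))^2=0$, and $u$ is constant because $k>0$. Analyticity follows from the expansion over multi-indices
\begin{equation}\label{eq:taylor}
g(x-r)=g(x)\sum_\gamma\frac{x^\gamma}{\sqrt{\gamma!}}\,e_\gamma(r),\qquad e_\gamma(r)\triangleq\frac{r^\gamma e^{-|r|^2/2}}{\sqrt{\gamma!}},
\end{equation}
in which $|e_\gamma|\le1$. If $h_x=h_z$, then $\inp{x-z}{r}$ is constant $q$-a.e. If $\partial_vh_x=0$, then $\inp{v}{r}$ is constant $q$-a.e. Nondegeneracy gives $x=z$ and $v=0$, respectively.
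\end{proof}

Let $\Phi_t(x)\triangleq p^{(t)}(x,\cdot)/\nu=KA^{t-1}h_x$. Then
\begin{equation}\label{eq:Phi}
P^tu(x)=\inp{u}{\Phi_t(x)}_{L^2(\nu)},\qquad d^{(t)}(x,z)=\norm{\Phi_t(x)-\Phi_t(z)}_{L^2(\nu)}.
\end{equation}
Also, $p(x,\cdot)=Th_x$. Hence, $d^{(t)}$ and $\delta$ are finite metrics when $q$ is nondegenerate.

\section{Linearity of maps between measure-based diffusions}
\label{sec:affine}

A relabeling alone carries no information, since any two atomless Borel probability measures on Euclidean spaces are related by one. Theorem~\ref{thm:affine}, which is proved in~\ref{apx:A}, shows that a one-sided comparison of the diffusion operators already forces a relabeling to be affine.

\begin{theorem}\label{thm:affine}
Let $q$ and $q'$ be nondegenerate, let $S$ be a relabeling, and let $V$ be given by Eq.~\eqref{eq:V}. If $VP'V^*\le CP$ as quadratic forms for some constant $C$, then $m=m'$ and $S$ is an invertible affine map.
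\end{theorem}

\begin{corollary}\label{cor:pair}
Let $q$ and $q'$ be nondegenerate. If a relabeling satisfies $VP'V^*=P$, or equivalently $(SX_0,SX_1)\sim(X_0',X_1')$, then it is a similarity from $(q,\ve)$ to $(q',\ve')$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:affine}, $S$ is affine, with an invertible linear part $L$. Both $X_1-X_0$ and $X_1'-X_0'$ have covariance $2I$, so $LL^T=I$. Therefore, $(S_\#q)*g=S_\#\nu=q'*g$, which gives $S_\#q=q'$.
\end{proof}

\section{Classification of the diffusion geometries}
\label{sec:class}

Theorem~\ref{thm:class} is our main result. It assumes neither densities nor moments, and the diffusion operators need not be compact.

\begin{theorem}\label{thm:class}
Let $q$ and $q'$ be nondegenerate Borel probability measures on $\R^m$ and $\R^{m'}$, let $\ve,\ve'>0$, and let $t,t'\ge1$ be integers.
\begin{enumerate}
\item[(i)] If $t=t'$, then the isomorphisms from $(q,\ve,t)$ to $(q',\ve',t')$ are exactly the similarities from $(q,\ve)$ to $(q',\ve')$.
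\item[(ii)] If $t\ne t'$, then an isomorphism exists if and only if $m=m'$, both measures are Gaussian, and their covariances are such that
\[
\big(\Sigma(\Sigma+\tfrac{\ve}{2}I)^{-1}\big)^{t}\quad\text{and}\quad\big(\Sigma'(\Sigma'+\tfrac{\ve'}{2}I)^{-1}\big)^{t'}
\]
have the same eigenvalues, with multiplicities.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be an isomorphism with domain $E$.

\emph{Step 1: from distances to operators.} Let $H\subset L^2(\nu)$ be the closed span of the differences $\Phi_t(x)-\Phi_t(z)$, $x,z\in E$. By Eq.~\eqref{eq:iso} and polarization, there is a linear isometry $U:H\to L^2(\nu')$ that sends each such difference to $\Phi'_{t'}(Sx)-\Phi'_{t'}(Sz)$. Extend $U$ by zero on $H^\perp$. By Eq.~\eqref{eq:Phi}, for every $u\in L^2(\nu')$ the functions $VP'^{t'}u$ and $P^tU^*u$ differ by a constant. If $\Pi$ and $\Pi'$ denote the orthogonal projections onto the constants, then
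\begin{equation}\label{eq:intertwine}
V(P'^{t'}-\Pi')=(P^t-\Pi)U^*.
\end{equation}
If $u\perp H$, then $P^tu$ is constant on $E$, so $(P^t-\Pi)u=0$. Thus, the range of $P^t-\Pi$ lies in $H$, where $U^*U$ is the identity. Multiplying Eq.~\eqref{eq:intertwine} by its adjoint gives $V(P'^{2t'}-\Pi')V^*=P^{2t}-\Pi$. Since $V\Pi'V^*=\Pi$, uniqueness of positive roots yields
\begin{equation}\label{eq:power}
VP'V^*=P^{\kappa},\qquad\kappa\triangleq t/t'.
\end{equation}
If $t=t'$, then Corollary~\ref{cor:pair} applies. This proves (i).

\emph{Step 2: the score consists of eigenfunctions.} By symmetry, assume $t>t'$. Then $P^\kappa\le P$. By Theorem~\ref{thm:affine}, $m=m'$ and $S$ is affine, with an invertible linear part $L$. By Eq.~\eqref{eq:power},
\begin{equation}\label{eq:lag}
(SX_0,SX_t)\sim(X'_0,X'_{t'}).
\end{equation}
Let $\sigma\triangleq\nabla\log\nu$ be the score. Differentiating $\nu=q*g$ gives Tweedie's formula
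\[
\sigma(X_0)=\E[X_1-X_0\mid X_0].
\]
The increment is a centered Gaussian vector, so $\sigma$ is square integrable and has mean zero. By the Markov property, $\E[X_t-X_0\mid X_0]=\sum_{j=0}^{t-1}P^j\sigma(X_0)$. Also, $\nu=|\det L|\,\nu'\circ S$ gives $\sigma=L^T\sigma'\circ S$. Comparing conditional mean increments in Eq.~\eqref{eq:lag}, we get
\[
L^TL\sum_{j=0}^{t-1}P^j\sigma=\sum_{j=0}^{t'-1}P^{\kappa j}\sigma .
\]
Let $e$ be an eigenvector of $L^TL$ with eigenvalue $\eta>0$, and put $\sigma_e\triangleq\inp{e}{\sigma}$. By Lemma~\ref{lem:basic}, the spectral measure of $\sigma_e$ with respect to $P$ has no mass at $1$. By the last identity, it is carried by those $\lambda\in[0,1)$ for which
\[
\eta\,\frac{1-\lambda^t}{1-\lambda}=\frac{1-\lambda^t}{1-\lambda^\kappa},\qquad\text{that is,}\qquad\frac{1-\lambda^\kappa}{1-\lambda}=\frac1\eta .
\]
The quotient $(1-\lambda^\kappa)/(1-\lambda)$ is strictly increasing, because $\lambda^\kappa$ is strictly convex. Hence, $P\sigma_e=\lambda\sigma_e$ for a single $\lambda<1$.

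\emph{Step 3: the measures are Gaussian.} Let $u(x)\triangleq\inp{e}{x}+\sigma_e(x)/(1-\lambda)$. The increment $u(X_1)-u(X_0)$ is integrable and has conditional mean zero given $X_0$. By reversibility, the same holds given $X_1$. Therefore,
\[
\E\big[(u(X_1)-u(X_0))(\arctan u(X_1)-\arctan u(X_0))\big]=0 .
\]
It follows that $u(X_1)=u(X_0)$ almost surely, and $u$ is constant since $k>0$. Thus, $\sigma_e$ is affine for every $e$ in a basis, and $\nu$ is Gaussian. So is $\nu'=S_\#\nu$. Dividing characteristic functions by that of $g$ shows that $q$ and $q'$ are Gaussian.

For a Gaussian $q$ with mean $\theta$, put $\rho\triangleq\Sigma(\Sigma+I)^{-1}$. Then
\begin{equation}\label{eq:mehler}
p(x,y)=g_m\big(y;\theta+\rho(x-\theta),I+\rho\big),
\end{equation}
so $\E[X_t-\theta\mid X_0]=\rho^t(X_0-\theta)$. Equation~\eqref{eq:lag} gives $L\rho^tL^{-1}=\rho'^{t'}$, which is the condition in (ii).

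Conversely, assume this condition. After the map $x\mapsto(\Sigma+I)^{-1/2}(x-\theta)$, the pair $(X_0,X_t)$ is jointly Gaussian with standard marginals and cross-covariance $\rho^t$. Normalize the primed pair in the same way. An orthogonal matrix that conjugates $\rho^t$ to $\rho'^{t'}$ gives an affine $S$ that satisfies Eq.~\eqref{eq:lag}. A change of variables in Eq.~\eqref{eq:d} shows that $S$ is an isomorphism.
\end{proof}

By Gromov's reconstruction theorem~\cite[Section~$3\frac12$.5]{Gromov}, the joint law of the distances between independent samples determines a Polish metric probability space, up to a measure-preserving isometry of its support. Apply this to the completion of $(\R^m,d_\ve^{(t)},\nu_\ve)$. Part (i) then says that the statistics of the diffusion distances determine $m$ and $q$, up to a similarity.

Part (ii) bears on the question about $t>1$ in~\cite{SBWA}. One could try to reuse the one-step construction with another scale, another measure and a nonlinear change of coordinates. For the DM distance, this can be exact only when $q$ is a single Gaussian.

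\subsection{Local rigidity of the explicit representation}

In~\cite{SBWA}, the measure is a GMM, the distance is $\delta_\ve$, and only a bounded domain is analyzed. Step 1 above is then unavailable. Nevertheless, any part of the domain with positive volume determines the whole mixture. The proof is given in~\ref{apx:B}.

\begin{theorem}\label{thm:gmm}
Let $q$ and $q'$ be finite Gaussian mixtures on $\R^m$ and $\R^{m'}$ with positive definite covariances. Let $E\subset\R^m$ be a Borel set of positive volume, and let $S:E\to\R^{m'}$ be a Borel map. Assume that there are $c_1,c_2>0$ such that
\[
\delta'_{\ve'}(Sx,Sz)=c_1\delta_\ve(x,z),\qquad\nu'_{\ve'}(S(E_1))=c_2\nu_\ve(E_1)
\]
for all $x,z\in E$ and all Borel sets $E_1\subset E$. Then $S$ is the restriction of a similarity from $(q,\ve)$ to $(q',\ve')$.
\end{theorem}

\section{Identification from two distorted views}
\label{sec:views}

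Suppose that the two noisy copies in Eq.~\eqref{eq:pair} are recorded by two unknown sensors, which may differ from each other.

\begin{theorem}\label{thm:views}
Let $q$ and $q'$ be nondegenerate. For $i=0,1$, let $F_i:\R^m\to Y_i$ and $F_i':\R^{m'}\to Y_i$ be injective Borel maps into a Polish space $Y_i$. If
\[
(F_0(X_0),F_1(X_1))\sim(F_0'(X_0'),F_1'(X_1')),
\]
then there is a similarity $S$ from $(q,\ve)$ to $(q',\ve')$ such that $F_0=F_0'\circ S$ and $F_1=F_1'\circ S$ almost everywhere.
\end{theorem}

\begin{proof}
The maps $S_i\triangleq(F_i')^{-1}\circ F_i$ are relabelings, and $(S_0X_0,S_1X_1)\sim(X_0',X_1')$. In terms of their unitary operators, $P=V_0P'V_1^*$. Hence, $P^2=PP^*=V_0P'^2V_0^*$ and $P^2=P^*P=V_1P'^2V_1^*$. Taking square roots and using Corollary~\ref{cor:pair}, we find that both $S_i$ are similarities. Since $\ve=\ve'=2$, they are rigid motions.

By Eq.~\eqref{eq:pair}, $S_0X_0-S_1X_1$ is the sum of $S_0R-S_1R$ and an independent centered Gaussian vector with covariance $2I$. It also has the law of $X_0'-X_1'$, which is that of the Gaussian vector alone. Comparing characteristic functions gives $S_0R=S_1R$ almost surely, and $S_0=S_1$ by nondegeneracy.
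\end{proof}

A linear change of variables covers Gaussian noise with an unknown positive definite covariance that is common to both views. The model is then identified up to an affine map.

The identification also passes to approximate fits. In the following, $S_n$ is the composition of a sensor with a fitted injective encoder, and $q_n$ is the fitted latent law.

\begin{theorem}\label{thm:stable}
Let $q$ be nondegenerate, let $(q_n)$ be a tight sequence of probability measures on $\R^m$, and let $S_n:\R^m\to\R^m$ be injective Borel maps. Assume that the total variation distance between the law of $(S_nX_0,S_nX_1)$ and the MGC kernel of $(q_n,\ve)$ tends to zero. Then every subsequence has a further subsequence along which $S_n$ converges in $\nu_\ve$-probability to a rigid motion $S$, and $q_n\to S_\#q$ weakly.
\end{theorem}

\begin{proof}
Pass to a subsequence along which $q_n\to q'$ weakly. By Scheff\'e's lemma, the kernels of $q_n$ converge to $k'$ in $L^1$. Hence, the law $\Lambda_n$ of $(S_nX_0,S_nX_1)$ tends to $k'$, and $\nu_n\triangleq(S_n)_\#\nu$ tends to $\nu'$, both in total variation. Passing to a further subsequence, the law of $(X_0,S_nX_0)$ converges weakly to a coupling $\pi$ of $\nu$ and $\nu'$.

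Let $W(x,y)\triangleq k(x,y)/(\nu(x)\nu(y))=\inp{h_x}{h_y}$. Since $S_n$ is injective, the density $W_n$ of $\Lambda_n$ with respect to $\nu_n^{\otimes2}$ satisfies $W_n(S_nx,S_ny)=W(x,y)$. For every $C>0$,
\[
\int_{\{W'\le C\}}|W_n-W'|\,d\nu_n^{\otimes2}\le\norm{\Lambda_n-k'}+C\norm{\nu_n^{\otimes2}-\nu'^{\otimes2}}\to0,
\]
where the norms are total variation norms. Also, $\lim\nu_n^{\otimes2}(W'>C)\le1/C$. Thus, $W(x,y)-W'(S_nx,S_ny)\to0$ in $\nu^{\otimes2}$-probability. By continuity, $W(x,y)=W'(x',y')$ for all $(x,x')$ and $(y,y')$ in the support of $\pi$. In particular, $\norm{h_x-h_y}=\norm{h'_{x'}-h'_{y'}}$ there.

Project $x'$ onto the affine hull of the support of $q'$. By Lemma~\ref{lem:basic}, the support of $\pi$ becomes the graph of an injective map $S$. This map is Borel, since its graph is $\sigma$-compact. It is a relabeling that preserves $W$, so Corollary~\ref{cor:pair} applies to $q$ and to $q'$ inside its hull. Therefore, the hull is $\R^m$, $S$ is a rigid motion, $S_\#q=q'$, and $\pi$ is the law of $(X_0,SX_0)$. It follows that $S_nX_0-SX_0\to0$ in probability.
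\end{proof}

\section{Stable inversion on the measure domain}
\label{sec:inverse}

The operator $P=KK^*$ acts on the analyzed domain $\R^m$. Its companion $A=K^*K$ has the same nonzero spectrum and acts on the measure domain, that is, on the data themselves. Here rigidity can be made quantitative.

Let $(M,\mu)$ be a probability space, for example $N$ labels with equal weights. A \emph{configuration} is a bounded measurable map $\psi:M\to\R^m$ with mean zero. It defines $q=\psi_\#\mu$, which may be degenerate. Its Gram kernel and its transition kernel, which is the kernel of $A$, are
\[
G(u,v)\triangleq\inp{\psi(u)}{\psi(v)},\qquad
a(u,v)\triangleq\int\frac{g_m(x;\psi(u),\frac\ve2I)\,g_m(x;\psi(v),\frac\ve2I)}{\nu_\ve(x)}\,dx .
\]
Norms and inner products of kernels are taken in $L^2(\mu\otimes\mu)$.

\begin{theorem}\label{thm:lip}
Let $\psi$ and $\psi'$ be configurations of diameter at most $b$, in any two dimensions. Then
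\begin{equation}\label{eq:bilip}
\frac2\ve\,e^{-4b^2/\ve}\norm{G-G'}\le\norm{a-a'}\le\frac2\ve\,e^{12b^2/\ve}\norm{G-G'}.
\end{equation}
\end{theorem}

The proof uses Gaussian interpolation as in Kahane~\cite{Kahane}. Identity~\eqref{eq:four} below is a form of the known Hessian formula for the mutual information of a Gaussian channel~\cite{PP,RPD}. What we add is the two-sided bound on its weight, which is free of $m$ and $\mu$.

\begin{proof}
Let $f_i$ run over the coordinates of $\psi$ and $\psi'$. For $\tau\in[0,1]$, set $s_i=1-\tau$ for the coordinates of $\psi$ and $s_i=\tau$ for those of $\psi'$. Write $\dot s_i=\mp1$ for the derivatives, so that $\Delta\triangleq G'-G=\sum_i\dot s_if_i\otimes f_i$. The configuration $\psi_\tau\triangleq(\sqrt{s_i}f_i)_i$ has diameter at most $b$. Let $\xi_i$ be independent centered Gaussians with variances $s_i$, and put
\[
\ell(u)\triangleq\exp\sum_i\Big(\xi_if_i(u)-\frac{s_i}2f_i(u)^2\Big),\qquad\bar\ell\triangleq\int\ell\,d\mu,\qquad d\pi\triangleq\frac{\ell\,d\mu}{\bar\ell}.
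\]
The transition kernel of $\psi_\tau$ is $a_\tau(u,v)=\E[\ell(u)\ell(v)/\bar\ell]$, with $a_0=a$ and $a_1=a'$.

Fix a bounded symmetric kernel $\Theta$, and let $H(\ell)\triangleq\inp{\Theta}{\ell\otimes\ell}/\bar\ell$. For bounded $f$ and $\tilde f\triangleq f-\int f\,d\pi$, direct expansion gives
\[
\frac12\frac{d^2}{d\eta^2}H\big((1+\eta f)\ell\big)\Big|_{\eta=0}=\bar\ell\iint\Theta(u,v)\tilde f(u)\tilde f(v)\,d\pi(u)\,d\pi(v).
\]
We differentiate $\E H(\ell)=\inp{\Theta}{a_\tau}$ for $0<\tau<1$, using the heat equation for the density of $\xi$. This is permitted because $H(\ell)$ and its derivatives grow at most exponentially in $\xi$. Since $\partial_{\xi_i}\ell=f_i\ell$ and $(\partial_{s_i}+\frac12\partial_{\xi_i}^2)\ell=0$, we get
\[
\frac{d}{d\tau}\inp{\Theta}{a_\tau}=\sum_i\dot s_i\,\E\Big[\bar\ell\iint\Theta(u,v)\tilde f_i(u)\tilde f_i(v)\,d\pi(u)\,d\pi(v)\Big].
\]
With the notation $[\Theta]\triangleq\Theta(u_1,u_3)-\Theta(u_2,u_3)-\Theta(u_1,u_4)+\Theta(u_2,u_4)$, this reads
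\begin{equation}\label{eq:four}
\frac{d}{d\tau}\inp{\Theta}{a_\tau}=\frac14\int[\Theta][\Delta]\,w_\tau\,d\mu^{\otimes4},\qquad w_\tau\triangleq\E\frac{\prod_{j=1}^4\ell(u_j)}{\bar\ell^{\,3}}=\int\frac{\prod_{j=1}^4g_{u_j}}{\nu_\tau^3}\,dx,
\end{equation}
where $g_u\triangleq g(\cdot-\psi_\tau(u))$ and $\nu_\tau\triangleq\int g_u\,d\mu(u)$.

By convexity of relative entropy, $\int\nu_\tau\log(\nu_\tau/g_u)\le b^2/2$. Jensen's inequality under $\nu_\tau$ therefore gives $w_\tau\ge e^{-2b^2}$. H\"older's inequality and the convexity of $s\mapsto s^{-3}$ give
\[
w_\tau\le\sup_u\int\frac{g_u^4}{\nu_\tau^3}\le\sup_{u,v}\int\frac{g_u^4}{g_v^3}\le e^{6b^2}.
\]
The same argument gives $a_\tau\le e^{b^2}$.

Finally, $\frac14\int[\Theta]^2d\mu^{\otimes4}$ is the squared norm of $\Theta$ after centering in both variables. It is at most $\norm\Theta^2$, with equality for $\Theta=\Delta$. Integrate Eq.~\eqref{eq:four} over $\tau$. The choice $\Theta=\Delta$ gives $\inp{\Delta}{a'-a}\ge e^{-2b^2}\norm\Delta^2$, and the choice $\Theta=a'-a$ gives $\norm{a'-a}\le e^{6b^2}\norm\Delta$. This is Eq.~\eqref{eq:bilip} for $\ve=2$. Multiplying the configurations by $\sqrt{2/\ve}$ gives the general case.
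\end{proof}

\subsection{The number of iterations needed to invert the diffusion}

Let $M$ be finite, and let $\mathcal C$ be the compact convex set of Gram matrices of configurations with diameter at most $b$. The transition kernel depends only on the Gram matrix, so we write it as $a(G)$. Given a symmetric approximation $\hat a$ of $a(G)$, where $G\in\mathcal C$ is unknown, start from any $G_0\in\mathcal C$ and iterate
\[
G_{n+1}=\operatorname{Proj}_{\mathcal C}\Big(G_n-\frac\ve2e^{-12b^2/\ve}\big(a(G_n)-\hat a\big)\Big).
\]

\begin{corollary}
For every $n\ge0$,
\[
\norm{G_n-G}\le\big(1-e^{-16b^2/\ve}\big)^n\norm{G_0-G}+\frac\ve2e^{4b^2/\ve}\norm{\hat a-a(G)}.
\]
\end{corollary}

\begin{proof}
In the notation of the last proof, $\inp\Theta\Delta=\frac14\int[\Theta][\Delta]\,d\mu^{\otimes4}$ and $0\le1-e^{-6b^2}w_\tau\le1-e^{-8b^2}$. By Eq.~\eqref{eq:four}, the map $G\mapsto G-e^{-6b^2}a(G)$ has Lipschitz constant at most $1-e^{-8b^2}$ on $\mathcal C$. The projection is nonexpansive, so
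\[
\norm{G_{n+1}-G}\le(1-e^{-8b^2})\norm{G_n-G}+e^{-6b^2}\norm{\hat a-a(G)}.
\]
Summing the geometric series completes the proof.
\end{proof}

The cost of one iteration depends on the size of the dataset. The number of iterations and the amplification of errors do not.

\section{Analytical examples}
\label{sec:examples}

In both examples, $\ve=2$.

\subsection{Example I: A single Gaussian}

By Eq.~\eqref{eq:mehler}, for a Gaussian measure,
\[
\delta(x,z)^2=\frac{2}{(4\pi)^{m/2}\det(I+\rho)^{1/2}}\Big(1-e^{-|(I+\rho)^{-1/2}\rho(x-z)|^2/4}\Big).
\]
After a linear change of coordinates, all nondegenerate Gaussians on $\R^m$ give the same metric up to a constant factor. Thus, the condition on the stationary distribution cannot be removed from Theorem~\ref{thm:gmm}.

\subsection{Example II: Two atoms}

Let $q$ have two atoms of equal mass at distance $b$, and let $g_1,g_2$ be the standard Gaussian densities centered at them. Then
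\[
a(1,2)=\int\frac{2g_1g_2}{g_1+g_2}\le\int\sqrt{g_1g_2}=e^{-b^2/8},\qquad a(1,1)=a(2,2)=2-a(1,2).
\]
Compare this with two atoms at distance $b/2$. We get $\norm{a-a'}\le e^{-b^2/32}$, while $\norm{G-G'}=3b^2/16$. Hence, the exponential dependence on $b^2/\ve$ in the lower bound of Theorem~\ref{thm:lip} is necessary.

\section{Conclusions}

The measure-based diffusion geometry, together with its stationary distribution, is a complete invariant of the data up to similarity. It also determines the diffusion time, except for Gaussian data. The underlying reason is that a relabeling between two such diffusions must be affine. The same fact identifies a nonlinear latent model from two noisy views, which is the smallest number possible.

\subsection{Future work}

Several questions remain open. For the unweighted distance $\delta_\ve$, we proved rigidity only for Gaussian mixtures and one time step. Theorem~\ref{thm:stable} gives no rate of convergence, in contrast with Theorem~\ref{thm:lip}. Finally, the proof of Theorem~\ref{thm:views} uses the same noise covariance in both views, and it would be useful to allow two different ones.

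\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proof of Theorem~\ref{thm:affine}}
\label{apx:A}

We first replace the measurable map by an analytic one on a small ball. We use repeatedly that a real-analytic function on a connected open set vanishes identically if it vanishes on a set of positive volume.

\begin{lemma}\label{lem:regular}
Let $F:\R^m\to H$ and $F':\R^{m'}\to H$ be real-analytic maps into a Hilbert space, where $F'$ is an injective immersion. Let $E\subset\R^m$ be a Borel set of positive volume, and let $S:E\to\R^{m'}$ be an injective Borel map with $F'\circ S=F$. Assume that $\nu'(S(E_1))=c\,\nu(E_1)$ for all Borel $E_1\subset E$, where $c>0$. Then $m=m'$, and there is an analytic diffeomorphism $\tilde S$ from a ball $O$ onto an open set such that
\begin{equation}\label{eq:local}
F'\circ\tilde S=F,\qquad J\cdot\nu'\circ\tilde S=c\,\nu\quad\text{on }O,
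\end{equation}
where $J\triangleq|\det D\tilde S|$. If $\tilde S$ is affine, then Eq.~\eqref{eq:local} holds on $\R^m$ and $S=\tilde S$ on $E$.
\end{lemma}

\begin{proof}
Cover $\R^{m'}$ by countably many open sets $O'$, each with a bounded linear map $\pi:H\to\R^{m'}$ such that $\pi F'$ is an analytic diffeomorphism from $O'$ onto an open set. Choose one for which $S^{-1}(O')$ has positive volume. The map $\tilde S\triangleq(\pi F'|_{O'})^{-1}\circ\pi F$ is analytic on an open set that contains $S^{-1}(O')$, and it equals $S$ on $S^{-1}(O')$. Choose a ball $O$ in its domain such that $E_0\triangleq O\cap S^{-1}(O')$ has positive volume.

The set $\tilde S(E_0)$ has positive volume. By Sard's theorem, $D\tilde S$ has rank $m'$ somewhere, and hence almost everywhere in $O$. Shrink $O$ around a density point of $E_0$ at which the rank is $m'$, so that $\tilde S$ is a coordinate projection in suitable coordinates. It is injective on a set of positive volume, so Fubini's theorem forces $m=m'$. Thus, $\tilde S$ is a diffeomorphism on $O$.

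The first identity in Eq.~\eqref{eq:local} holds on $E_0\cap O$. The second holds almost everywhere on this set by a change of variables. Both extend to $O$ by analyticity, and to $\R^m$ if $\tilde S$ is affine. In the latter case, the injectivity of $F'$ gives $S=\tilde S$ on $E$.
\end{proof}

Let $\cO$ be the ring of entire functions $f$ on $\C^m$ that satisfy $|f(z)|\le Ce^{C|z|^2}$ for some $C$. By Cauchy's estimates, it is closed under differentiation. So is its field of fractions $\cM$. We say that an analytic function on a ball $O\subset\R^m$ belongs to $\cO$ or $\cM$ if it is the restriction of one of their elements. Note that $e^u\in\cM$ implies $\partial_iu=\partial_i(e^u)/e^u\in\cM$.

\begin{lemma}\label{lem:hadamard}
If $u$ is analytic on $O$ and both $u$ and $e^u$ belong to $\cM$, then $u$ is a polynomial of degree at most two.
\end{lemma}

\begin{proof}
Write $u=f_1/f_2$ and $e^u=f_3/f_4$ with $f_i\in\cO$. Fix $x\in O$ with $f_2(x)f_4(x)\ne0$ and $v\in\R^m$, and restrict all functions to the complex line $x+\C v$. There $u$ is meromorphic, and $e^u=f_3/f_4$ outside a discrete set. A pole of $u$ would be an essential singularity of $e^u$, so $u$ is entire on the line. Consequently, $f_3$ and $f_4$ have the same zeros on it, with multiplicities.

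By Hadamard's factorization theorem~\cite{Levin}, a nonzero entire function of order at most two is the canonical product of its zeros times the exponential of a polynomial of degree at most two. Thus, $u$ is such a polynomial on the line. We obtain $\partial_v^3u(x)=0$ for all $v$ and for a dense set of $x\in O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
\emph{Step 1: a linear relation between the Gaussians.} The hypothesis says that $\norm{K'^*V^*u}^2\le C\norm{K^*u}^2$ for all $u\in L^2(\nu)$. As in Douglas's lemma~\cite{Douglas}, the rule $BK^*u=K'^*V^*u$ defines a bounded operator $B:L^2(q)\to L^2(q')$. Taking adjoints gives $KB^*=VK'$. That is, for each $f\in L^2(q')$ we have $\inp{f}{Bh_x}=\inp{f}{h'_{Sx}}$ for almost every $x$. By separability, $Bh_x=h'_{Sx}$ for almost every $x$.

Apply Lemma~\ref{lem:regular} with $F(x)=Bh_x$, $F'(w)=h'_w$ and $c=1$. Then $m=m'$, and it remains to show that $\tilde S$ is affine. We write $S$ for $\tilde S$. Multiplying $Bh_x=h'_{Sx}$ by $\nu(x)=J(x)\nu'(Sx)$ gives
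\begin{equation}\label{eq:pullback}
J(x)\,g(Sx-\cdot)=B\,[g(x-\cdot)]\quad\text{in }L^2(q'),\qquad x\in O.
\end{equation}

\emph{Step 2: continuation to $\C^m$.} Let $b_\gamma\triangleq Be_\gamma$, with $e_\gamma$ from Eq.~\eqref{eq:taylor}. Since $\norm{b_\gamma}\le\norm B$, the sum $\beta(r)^2\triangleq\sum_\gamma2^{-|\gamma|}b_\gamma(r)^2$ is finite for $q'$-almost every $r$. For such $r$, the Cauchy--Schwarz inequality gives
\[
\sum_\gamma\frac{|z^\gamma b_\gamma(r)|}{\sqrt{\gamma!}}\le\beta(r)\,e^{|z|^2},\qquad z\in\C^m.
\]
By Eqs.~\eqref{eq:taylor} and~\eqref{eq:pullback}, for $q'$-almost every $r$,
\[
J(x)\,g(Sx-r)=g(x)\sum_\gamma\frac{x^\gamma b_\gamma(r)}{\sqrt{\gamma!}}
\]
at all rational points $x\in O$, and hence on $O$ by continuity. Since $q'$ is nondegenerate, there are affinely independent points $r_0,\dots,r_m$ such that
\begin{equation}\label{eq:entire}
J\,e^{-|S-r_i|^2/2}\in\cO,\qquad i=0,\dots,m.
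\end{equation}

\emph{Step 3: the map is affine.} Taking quotients in Eq.~\eqref{eq:entire} cancels the Jacobian, as in~\cite{KKMH}, and gives
\begin{equation}\label{eq:linexp}
e^{\inp{S}{r_i-r_0}}\in\cM,\qquad i=1,\dots,m.
\end{equation}
By logarithmic differentiation, all entries of $DS$ belong to $\cM$. Hence, so does $J=\pm\det DS$. Returning to Eq.~\eqref{eq:entire}, we get
\begin{equation}\label{eq:quadexp}
e^{-|S-r_0|^2/2}\in\cM.
\end{equation}
A second logarithmic differentiation shows that the entries of $DS^T(S-r_0)$ belong to $\cM$. The matrix $DS$ is invertible over the field $\cM$, so the coordinates of $S$ belong to $\cM$.

Lemma~\ref{lem:hadamard} now applies to the exponents in Eqs.~\eqref{eq:linexp} and~\eqref{eq:quadexp}. The former show that $S$ is a polynomial map. The latter shows that $|S-r_0|^2$ has degree at most two. Since $S$ has real coefficients, this degree is twice the degree of $S$. Therefore, $S$ is affine.
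\end{proof}

\section{Proof of Theorem~\ref{thm:gmm}}
\label{apx:B}

Here the hypothesis gives access only to smoothed combinations of Gaussians. We use a differential identity of the MGC kernel to show that $S$ is meromorphic, and then isolate one component of the mixture.

\begin{proof}
The map $S$ is injective because $\delta$ is a metric. By polarization, there are a bounded operator $U:L^2(\R^m)\to L^2(\R^{m'})$ and a function $\chi\in L^2(\R^{m'})$ such that $p'(Sx,\cdot)=Up(x,\cdot)+\chi$ for $x\in E$. Apply Lemma~\ref{lem:regular} with $F(x)=UTh_x+\chi$ and $F'(w)=T'h'_w$. Then $m=m'$. Writing $S$ for $\tilde S$, we have on a ball $O$
\[
\Psi(x,\cdot)\triangleq J(x)\,k'(Sx,\cdot)=c_2\big(Uk(x,\cdot)+\nu(x)\chi\big).
\]
Call a function $\Theta(x,y)$ \emph{admissible} if $x\mapsto\int\Theta(x,y)\varphi(y)\,dy$ belongs to $\cM$ for every Schwartz function $\varphi$. Admissibility is preserved by sums, by differentiation, and by multiplication by coordinates of $y$ or by elements of $\cM$. The function $\Psi$ is admissible. Indeed, its integral against $\varphi$ equals $\int g(x-r)f(r)\,dq(r)$ for the bounded function $f=c_2((U^*\varphi)*g+\inp\chi\varphi)$, and this integral belongs to $\cO$.

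\emph{Step 1: $S$ is meromorphic.} From $(w+\nabla_w)g(w-r)=r\,g(w-r)$, we get
\[
(w+\nabla_w)k'(w,y)=(y+\nabla_y)k'(w,y).
\]
The chain rule then gives
\begin{equation}\label{eq:pde}
\nabla_x\Psi=(\nabla\log J-DS^TS)\,\Psi+DS^T(y+\nabla_y)\Psi .
\end{equation}
Fix $x_0\in O$. The $m+1$ functions $\Psi(x_0,\cdot)$ and $(y_i+\partial_{y_i})\Psi(x_0,\cdot)$ are the images under $T'$ of $J(x_0)g(Sx_0-r)$ multiplied by $1,r_1,\dots,r_m$, so they are linearly independent. Choose $m+1$ Schwartz functions whose matrix of pairings with them is invertible. As a function of $x$, the determinant of the corresponding matrix is a nonzero element of $\cM$.

Test Eq.~\eqref{eq:pde} against these functions and apply Cramer's rule. The entries of $DS$ and of $\nabla\log J-DS^TS$ belong to $\cM$. Hence, so do $J$, $\nabla\log J$, and finally $S$. In particular, $k'(Sx,y)$ is admissible.

\emph{Step 2: isolating one component.} Write $k'(w,y)=\sum_{j=1}^ne^{Q_j(w,y)}$, where the $Q_j$ are quadratic polynomials, symmetric in $w$ and $y$, that correspond to the distinct components of $q'$. For $i\ne j$, the polynomial $Q_i-Q_j$ is not constant, so by symmetry it depends on $y$. Choose a directional derivative $\partial$ in $y$ such that $\partial(Q_i-Q_j)\ne0$ for all $i\ne j$. For a polynomial $\varpi(w,y)$,
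\[
\big(\partial-(\partial Q_j)\big)(\varpi e^{Q_i})=\big(\partial\varpi+\varpi\,\partial(Q_i-Q_j)\big)e^{Q_i}.
\]
For $i=j$, this lowers the degree of the coefficient. For $i\ne j$, it sends a nonzero coefficient to a nonzero one, as comparison of degrees shows. Apply sufficiently high powers of these operators to $k'$, successively for $j=2,\dots,n$. The result is $\varpi e^{Q_1}$ with $\varpi\ne0$. The operators have polynomial coefficients and $S$ has coordinates in $\cM$, so $\varpi(Sx,y)e^{Q_1(Sx,y)}$ is admissible.

\emph{Step 3: $S$ is affine.} For $\eta\in\R^m$, define the quadratic polynomial $Q$ by
\[
e^{Q(w,\eta)}\triangleq\int e^{Q_1(w,y)-|y|^2/2+\inp\eta y}\,dy .
\]
The integral of $\varpi e^{Q_1}$ against $y^\gamma e^{-|y|^2/2+\inp\eta y}$ is $e^{Q(w,\eta)}$ times a polynomial in $w$. For each $\eta$, this polynomial is nonzero for some $\gamma$. Otherwise, each $\varpi(w,\cdot)$ would be orthogonal to itself under a Gaussian weight. Since $S(O)$ is open, the composition of this polynomial with $S$ is a nonzero element of $\cM$. Hence, $e^{Q(S,\eta)}\in\cM$. By Lemma~\ref{lem:hadamard}, $Q(Sx,\eta)$ is a polynomial in $x$ of degree at most two.

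Let $\theta$ and $\rho$ be the parameters in Eq.~\eqref{eq:mehler} of the first component of $q'$. Then
\[
Q(w,\eta)-Q(w,0)=\big\langle\eta,(2I+\rho)^{-1}(\theta+\rho(w-\theta))\big\rangle+(\text{a function of }\eta).
\]
The matrix $\rho$ is invertible, so $S$ is a polynomial map. The quadratic part of $Q(\cdot,0)$ is negative definite, because $e^{Q(\cdot,0)}$ is integrable. Thus, the degree of $Q(S,0)$ is twice the degree of $S$, and $S$ is affine. By Lemma~\ref{lem:regular}, it agrees with the original map on $E$.

\emph{Step 4: $S$ is a similarity.} By analyticity, $\delta'(Sx,Sz)^2=c_1^2\delta(x,z)^2$ for all $x,z\in\R^m$. Write $p_x$ for $p(x,\cdot)$. Polarization gives
\[
\inp{p'_{Sx}-p'_{Sz}}{p'_{Sx_1}-p'_{Sz_1}}=c_1^2\inp{p_x-p_z}{p_{x_1}-p_{z_1}}.
\]
By Eq.~\eqref{eq:mehler}, $p_z$ is a convex combination of Gaussians with fixed covariances, whose means tend to infinity with $z$. Hence, $p_z\to0$ weakly in $L^2$, and the same holds for $p'_{Sz}$. Letting $z\to\infty$ and then $z_1\to\infty$, we get $\inp{p'_{Sx}}{p'_{Sx_1}}=c_1^2\inp{p_x}{p_{x_1}}$.

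Let $\tilde k(x,y)\triangleq J^2k'(Sx,Sy)$, where $J$ is now constant. Using $J\nu'(Sx)=c_2\nu(x)$, we obtain
\[
\int\tilde k(x,y)\tilde k(x_1,y)\,dy=Jc_1^2c_2^2\int k(x,y)k(x_1,y)\,dy .
\]
Both kernels define bounded positive semidefinite operators on $L^2(\R^m)$. By uniqueness of the positive square root, they are proportional. Both are probability densities, so $\tilde k=k$. This means that $(SX_0,SX_1)\sim(X_0',X_1')$, and Corollary~\ref{cor:pair} completes the proof.
\end{proof}

\end{document}
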